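# Spam-resistant extension of link analysis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual cure for an unstable link analysis algorithm is to add random jumps, which changes its answer even on graphs where the answer was satisfactory. We study when a ranking can be kept intact on a given class of graphs and extended to all graphs so that no group of pages can multiply its total weight by more than a constant. We show that this is possible exactly when the ranking passes a test on pairs of graphs of the class, with polynomially related constants. For a Hellinger version of the stability of Lee and Borodin, a second test determines the best constant up to its logarithm. As an application, consider the graphs whose random walk has spectral gap at least $\gamma$ and gives stationary weight at least $\eta/n$ to three quarters of the $n$ pages. Some algorithm returns exactly the undamped stationary distribution on these graphs, and on every graph limits the gain of every group to a factor $O(\frac1{\gamma\eta}\log\frac2{\gamma\eta})$. For fixed $\eta\le1/3$ this is optimal up to the logarithm. If an error $\delta$ is allowed, the same factor is achieved in time polynomial in $n$, $1/\gamma$, $1/\eta$ and $1/\delta$.

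**keywords** Link analysis, stability, link spamming, PageRank, HITS, Lipschitz extension

## 1 Introduction

Link analysis algorithms such as HITS [1] and PageRank [2] compute the weight of a page from links that are chosen by interested parties. Following Ng et al. [3] and Borodin et al. [4], Lee and Borodin [5] proposed that the effect of a perturbation should be bounded by the weight that the algorithm itself gives to the perturbed pages. They showed that HITS and SALSA fail this requirement on the class of all graphs, and that versions with random jumps meet it.

Random jumps have a price. The randomized algorithm differs from the original one even where nothing was wrong, and reducing the difference destroys the guarantee. For PageRank, an error $\delta$ with respect to the undamped random walk lets a single page multiply its weight by $\Omega(1/\delta)$, already on a star. We therefore ask: *which rankings can be left unchanged on the graphs where we trust them, and still be made robust on all graphs?*

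We show the following results.

1) A ranking on an arbitrary class has an extension with bounded spam amplification if and only if it satisfies an inequality on pairs of graphs of that class. The two constants are polynomially related (Theorem 1).

2) There is a similar characterization for stability in squared Hellinger distance. A pairwise constant $k\ge1$ gives an extension with constant $O(k\log 2k)$ (Theorem 2).

3) The undamped random walk passes both tests on graphs with a spectral gap and sufficiently spread weights. The amplification obtained does not depend on $n$, and its dependence on the gap is optimal up to a logarithm (Theorem 3). In the $L_1$ definition of [5], the same class forces a constant $\Omega(n)$ (Proposition 1).

4) The same amplification is achieved in polynomial time with any inverse polynomial error (Theorem 4).

5) HITS can be kept exact on graphs with an eigengap and spread weights, and made stable in Hellinger distance on all graphs of bounded degree (Theorem 5).

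Apart from Theorem 4 these are existence results. As in [5], an algorithm is a map from graphs to weight vectors.

Our theorems are relatives of the Lipschitz extension theorems of Kirszbraun, Minty and Ball [6, 7, 8], and of the Lipschitz extensions used in graph privacy [9]. There the metric on inputs is fixed in advance. Here the distance between two graphs depends on the weights that are being constructed. We remove this circularity with a skew-symmetric game, in the style of maximal lotteries [10]. The use of monotone operators for extension goes back to Minty. Our pairwise cost has the form of the classical adversary bound of query complexity, which Anshu et al. [11] relate to completions of partial Boolean functions.

## 2 Overview of algorithms

Let $A$ be the adjacency matrix of a graph. Fix a probability vector $u$, which may be uniform or supported on trusted pages.

### 2.1 HITS

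The authority vector of HITS is a nonnegative unit principal eigenvector $v$ of the co-citation matrix $M=A^tA$. We take the authority weights to be $a_i=v_i^2$, and the hub weights $h_j$ proportional to $(Av)_j^2$ (uniform if $Av=0$). Both sum to 1. Ng et al. [3] show that $v$ is insensitive to small perturbations when $M$ has a large eigengap.

### 2.2 PageRank

Let $P$ be obtained by normalizing the rows of $A$, with zero rows replaced by $u$. PageRank is the stationary distribution of the walk that jumps to $u$ with probability $\epsilon$ and otherwise follows $P$. It satisfies $\|p-\tilde p\|_1\le\frac{2(1-\epsilon)}{\epsilon}\sum_j p_j$, where $j$ ranges over the pages whose forward-links change [3, 5]. We write $\pi$ for a stationary distribution of the undamped walk $P$.

### 2.3 Spam-resistant variants

Zhang et al. [12] study the factor by which a colluding group amplifies its PageRank, which can be of order $1/\epsilon$, and propose adaptive jump probabilities as a heuristic defence. Hopcroft and Sheldon [13] use hitting times, so that a page cannot affect its own score.

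Two papers are closest to our application. Farach-Colton et al. [14] combine several personalized PageRanks to approximate $\pi$ entrywise while resisting spam. They need only a few trusted pages, but their spam resistance is proportional to $\epsilon$, and $1/\epsilon$ must exceed a mixing time. Gaitonde and Mossel [15] assume a spectral gap and a smooth restart distribution. They show that PageRank, with $\epsilon$ tuned to the amount of corruption, recovers $\pi$ up to an additive error polynomial in that amount. Under hypotheses of the same kind, we obtain one algorithm that has no error on uncorrupted inputs and a multiplicative guarantee for all groups on all graphs.

## 3 Definitions and notations

Let $\mathcal G^n$ be the class of directed graphs on $V=\{1,\dots,n\}$, with loops allowed. A *ranking* on a nonempty class $S\subseteq\mathcal G^n$ assigns a probability vector $a(G)$ to each $G\in S$. An *algorithm* is a ranking on $\mathcal G^n$. It is an *extension* of a ranking on $S$ if the two agree on $S$.

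Given graphs $G$ and $\tilde G$, we write $a$ and $\tilde a$ for their weight vectors. Let $FP$ be the set of pages whose forward-links differ, and let $c_i$ be the number of backward-links of $i$ that differ. We write $x(T)=\sum_{i\in T}x_i$ and $t_+=\max(t,0)$. Powers of vectors are taken coordinatewise, and $0/0=0$. For nonnegative vectors let
$$H(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2 .$$
For probability vectors, $H(x,y)\le\|x-y\|_1\le2\sqrt{H(x,y)}$.

**Definition 1 ([5]).** *An algorithm is stable on $S$ with constant $k$ if $\|a-\tilde a\|_1\le k\big(\sum_ic_ia_i+h(FP)\big)$ for all $G,\tilde G\in S$. If there are no separate hub weights, then $h=a$.*

**Definition 2.** *An algorithm has amplification at most $\beta$ if $\tilde a(T)\le\beta\,a(T)$ for all $G,\tilde G\in\mathcal G^n$ and all $T\supseteq FP$.*

Thus no group $T$ gains more than a factor $\beta$ by rewiring its own links.

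**Definition 3.** *An algorithm is H-stable with constant $K$ if $H(a,\tilde a)\le K\,a(FP)$ for all $G,\tilde G\in\mathcal G^n$.*

The triangle inequality gives $\sqrt{\tilde a(T)}\le\sqrt{a(T)}+\sqrt{H(a,\tilde a)}$. Hence an H-stable algorithm has amplification at most $(1+\sqrt K)^2$.

Our tests charge each perturbed page the smaller of its two weights:
$$\mathrm{cost}(G,\tilde G)=\sum_{j\in FP}\min(a_j,\tilde a_j).$$
To see why, split $FP$ into $T_1=\{j\in FP:a_j\le\tilde a_j\}$ and $T_2=FP\setminus T_1$. The *hybrid* graph $G'$ has the links of $\tilde G$ on $T_1$ and those of $G$ elsewhere. It is reached from $G$ by rewiring $T_1$ and from $\tilde G$ by rewiring $T_2$, and $\mathrm{cost}(G,\tilde G)=a(T_1)+\tilde a(T_2)$. An extension has to rank $G'$ even when $G'\notin S$. We will show that hybrids are the only obstruction.

## 4 Results

### 4.1 A game on lotteries

Let $Z$ be a nonempty compact convex subset of a Euclidean space. Let $D(z',z)$ be continuous on $Z\times Z$ and affine in $z'$, with $D(z,z)=0$. For each input $x$, let $L_x(z',z)$ be continuous and convex in $z'$, with $L_x(z',z)=-L_x(z,z')$. We call $z$ an *equilibrium* for $x$ if $D(z',z)\le L_x(z',z)$ for all $z'\in Z$.

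**Lemma 1.** *Every input has an equilibrium. If $z,\tilde z$ are equilibria for $x,\tilde x$, then*
$$D(\tilde z,z)+D(z,\tilde z)\le L_x(\tilde z,z)-L_{\tilde x}(\tilde z,z).$$

Proof: Ky Fan's inequality [16] states that if $\Phi(z',z)$ is continuous on $Z\times Z$, concave in $z'$ and zero on the diagonal, then some $z$ has $\Phi(z',z)\le0$ for all $z'$. Apply it to $D-L_x$. For the second claim, add the two equilibrium inequalities. ∎

Now let $Z$ be the set of *lotteries*, that is, probability distributions on $S$. We identify a graph of $S$ with its point mass.

**Lemma 2.** *Let $d_{ij}=d_{ji}$ be pseudometrics on $\mathcal G^n$, and let $\kappa(s,t)\ge0$ be symmetric. Suppose that for all $Y,Y'\in S$,*
$$D(Y',Y)\le\sum_{i,j}d_{ij}(Y,Y')\,\kappa(a_i(Y),a_j(Y')).$$
*Then one can assign a lottery to every graph so that each graph of $S$ is assigned itself, and the lotteries $z,\tilde z$ of any $G,\tilde G$ satisfy*
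$$D(\tilde z,z)+D(z,\tilde z)\le2\sum_{i,j}d_{ij}(G,\tilde G)\,\mathbb E\,\kappa(a_i(Y),a_j(\tilde Y)),$$
*where $Y\sim z$ and $\tilde Y\sim\tilde z$ are independent.*

Proof: For independent $Y\sim z$ and $Y'\sim z'$, put
$$L_G(z',z)=\mathbb E\sum_{i,j}\kappa(a_i(Y),a_j(Y'))\,[d_{ij}(G,Y')-d_{ij}(G,Y)].$$
This is bilinear and skew-symmetric. For $G\in S$, the hypothesis says that $G$ is its own equilibrium. For the other graphs choose any equilibrium. Replacing $G$ by $\tilde G$ changes the bracket by at most $2d_{ij}(G,\tilde G)$, so Lemma 1 gives the claim. ∎

In this game two graphs of $S$ compete to resemble $G$, and each page counts according to the weights that the two competitors give it. The unknown weights of $G$ do not appear.

### 4.2 Spam-resistant extension

**Theorem 1.** *For a ranking on $S$ and $C\ge1$, consider the condition*
$$\sum_i(\tilde a_i/C-a_i)_+\le\mathrm{cost}(G,\tilde G)\qquad\text{for all }G,\tilde G\in S.\tag{1}$$
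*If the ranking has an extension with amplification at most $\beta$, then (1) holds with $C=\beta^2$. Conversely, if (1) holds, then it has an extension with amplification at most $(9C)^4$.*

Proof: Suppose that an extension exists, and let $a'$ be its value on the hybrid. For every set $T$,
$$\tilde a(T)\le\beta\,a'(T\cup T_2)\le\beta\,[a'(T\cup T_1)+a'(T_2)]\le\beta^2[a(T)+a(T_1)+\tilde a(T_2)].$$
Taking $T=\{i:\tilde a_i>\beta^2a_i\}$ gives (1).

Conversely, assume (1). For a lottery $z$, let $q_i(t)=\Pr_{Y\sim z}[a_i(Y)>t]$. Suppressing $i$ and $t$, write
$$f=q_i(Ct),\qquad g=1-q_i(t),\qquad m=\min(f,g).$$
Note that $f+g\le1$. With primes referring to $z'$, define
$$D(z',z)=\sum_i\int_0^1\big[(g-2m)(f'-f)+(f-2m)(g'-g)\big]\,dt.$$
For point masses $z=Y$ and $z'=Y'$ we have $fg=m=0$, so the integrand is $gf'+fg'$. Its integral is
$$(a_i(Y')/C-a_i(Y))_++(a_i(Y)/C-a_i(Y'))_+ .$$
By (1), $D(Y',Y)\le2\,\mathrm{cost}(Y,Y')$. Apply Lemma 2 with $\kappa=\min$, $d_{jj}=2\cdot\mathbf 1[j\in FP]$, and $d_{ij}=0$ for $i\ne j$. For any two graphs we get
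$$D(\tilde z,z)+D(z,\tilde z)\le4\sum_{j\in FP}\int_0^1q_j(t)\tilde q_j(t)\,dt.\tag{2}$$

We bound the left side from below. Put $x=f-m$ and $y=g-m$, so that $x,y\ge0$ and $xy=0$. The integrand on the left of (2) equals
$$2(\tilde m-m)^2-2(\tilde x-x)(\tilde y-y)=2(\tilde m-m)^2+2\tilde xy+2x\tilde y .$$
The number $\tilde f+g-1$ is at most $\tilde f-f\le|\tilde m-m|+\tilde x$. It is also at most $g-\tilde g\le|\tilde m-m|+y$. Hence it is at most $|\tilde m-m|+\sqrt{\tilde xy}$, and the integrand is at least $(\tilde f+g-1)_+^2$. Therefore
$$\sum_i\int_0^1\big(\tilde q_i(Ct)-q_i(t)\big)_+^2\,dt\le4\sum_{j\in FP}\int_0^1q_j\tilde q_j\,dt.\tag{3}$$

Define $b_i=\int_0^1q_i(t)^2dt$. On $S$ we have $b=a$. Let $T\supseteq FP$. The triangle inequality in $L_2(T\times[0,1])$, followed by (3) and Cauchy–Schwarz, gives
$$\sqrt{\tilde b(T)/C}\le\sqrt{b(T)}+2\big(b(T)\tilde b(T)\big)^{1/4}.$$
If $\tilde b(T)\ge b(T)$, the right side is at most $3(b(T)\tilde b(T))^{1/4}$. So in every case $\tilde b(T)\le81C^2\,b(T)$.

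With $T=V$, this shows that the totals $b(V)$ of any two graphs are within a factor $81C^2$ of each other. In particular they are positive. The algorithm $b/b(V)$ is thus an extension with amplification at most $(81C^2)^2$. ∎

### 4.3 Stable extension

For H-stability the characterization is nearly lossless.

**Theorem 2.** *For a ranking on $S$, consider the condition*
$$H(a,\tilde a)\le k\cdot\mathrm{cost}(G,\tilde G)\qquad\text{for all }G,\tilde G\in S.\tag{4}$$
*If the ranking has an H-stable extension with constant $K$, then (4) holds with $k=2K$. Conversely, if (4) holds with $k\ge1$, then it has an H-stable extension with constant $128k\ln(ek)$.*

We describe the construction in a form that Section 5.2 will reuse. Put $\ell=\ln(ek)$ and $p=1+1/\ell\in(1,2]$. Suppose that each $z\in Z$ determines, affinely, the laws of random variables $\alpha_1,\dots,\alpha_n$ with values in a finite subset of $[0,1]$ and with $\sum_i\mathbb E\alpha_i=1$. Define
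$$v_i(z)=\mathbb E\,\alpha_i^{1/p},\qquad D(z',z)=\langle v(z)^{p-1},v(z)-v(z')\rangle,\qquad a(z)=\frac{v(z)^p}{\|v(z)\|_p^p}.\tag{5}$$
Since $\sum_iv_i\ge1$, the denominator is at least $1/n$.

**Lemma 3 (Appendix).** *(a) If $\alpha_i=\pi_i$ almost surely under $z$ for all $i$, then $a(z)=\pi$ and $D(z',z)\le\sum_i\mathbb E_{z'}(\sqrt{\alpha_i}-\sqrt{\pi_i})^2$.*

*(b) Let $d_i\in[0,1]$, and draw $\alpha_i$ and $\tilde\alpha_i$ independently under $z$ and $\tilde z$. If*
$$D(\tilde z,z)+D(z,\tilde z)\le2k\sum_id_i\,\mathbb E\min(\alpha_i,\tilde\alpha_i),$$
*then $H(a(z),a(\tilde z))\le128k\ell\sum_id_i\,a_i(z)$.*

Proof of Theorem 2: If an extension exists and $a'$ is its value on the hybrid, then
$$H(a,\tilde a)\le2H(a,a')+2H(\tilde a,a')\le2K\,[a(T_1)+\tilde a(T_2)].$$
Conversely, use (5) on lotteries, with $\alpha=a(Y)$. By Lemma 3(a) and (4), Lemma 2 applies with $\kappa=\min$, $d_{jj}=k\cdot\mathbf 1[j\in FP]$, and $d_{ij}=0$ for $i\ne j$. Output $a(z)$ for the lottery $z$ of the input graph. This is an extension by Lemma 3(a), and it is H-stable by Lemma 3(b). ∎

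If the class and the ranking are invariant under relabelling of pages, both extensions can be made invariant by averaging over relabellings. This works because Definitions 2 and 3 are convex constraints on the algorithm.

## 5 Improvement of algorithms

Since $(\tilde a_i/C-a_i)_+\ge\tilde a_i/C-\min(a_i,\tilde a_i)$, condition (1) forces $\sum_i\min(a_i,\tilde a_i)\ge1/(2C)$. So the weight vectors that we want to preserve must overlap. We use the following sufficient condition.

**Definition 4.** *For $0<\eta\le1$, a probability vector $x$ is $\eta$-anchored if $u(\{i:x_i\ge\eta u_i\})\ge3/4$.*

Two $\eta$-anchored vectors are both at least $\eta u_i$ on a set of $u$-measure at least $1/2$.

### 5.1 PageRank without damping

A stochastic matrix $P$ with stationary distribution $\pi$ has *spectral gap* at least $\gamma$ if, for all $g\in\mathbb R^n$,
$$\mathcal E_P(g):=\tfrac12\sum_{i,j}\pi_iP_{ij}(g_i-g_j)^2\ \ge\ \gamma\,\mathrm{Var}_\pi(g).$$
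Reversibility is not assumed. Cheeger's inequality [17] says that the gap is at least $\phi^2/2$ if the stationary flow leaving each set $U$ with $\pi(U)\le1/2$ is at least $\phi\,\pi(U)$.

For $0<\gamma\le1$, let $\mathcal W(\gamma,\eta)$ be the class of graphs whose undamped walk has an $\eta$-anchored stationary distribution $\pi$ with gap at least $\gamma$. The next lemma, with $FP=\emptyset$, shows that this $\pi$ is unique.

**Lemma 4.** *On $\mathcal W(\gamma,\eta)$, the ranking $\pi$ satisfies (4) with $k=8/(\gamma\eta)$.*

Proof: Put $\tau_i=\tilde\pi_i/(\pi_i+\tilde\pi_i)$ and $w_i=\pi_i\tau_i=\tilde\pi_i(1-\tau_i)$, and let $W=\sum_iw_i$. Stationarity gives $\mathcal E_P(g)=\sum_i\pi_ig_i(g-Pg)_i$. Hence
$$\mathcal E_P(\tau)+\mathcal E_{\tilde P}(1-\tau)=\sum_iw_i(\tilde P\tau-P\tau)_i\le\sum_{j\in FP}w_j\le\mathrm{cost}(G,\tilde G).$$
We have $\sum_i\pi_i\tau_i=W$ and $\sum_i\tilde\pi_i\tau_i=\sum_i(\pi_i+\tilde\pi_i)\tau_i^2=1-W$. Therefore
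$$\mathrm{Var}_\pi(\tau)+\mathrm{Var}_{\tilde\pi}(\tau)=W(1-2W)=\tfrac12W\Delta,\qquad\text{where }\Delta=\sum_i\frac{(\pi_i-\tilde\pi_i)^2}{\pi_i+\tilde\pi_i}.$$
Now $\Delta\ge H(\pi,\tilde\pi)$, and anchoring gives $W\ge\eta/4$. The two gap inequalities finish the proof. ∎

**Theorem 3.** *(a) Some algorithm returns exactly $\pi$ on $\mathcal W(\gamma,\eta)$ and is H-stable on all graphs with constant $O(\frac1{\gamma\eta}\log\frac2{\gamma\eta})$. Its amplification obeys a bound of the same order.*

*(b) Let $u$ be uniform, $\gamma\le1/4$, $\eta\le1/3$ and $n\ge\gamma^{-2}$. Every algorithm that returns $\pi$ on $\mathcal W(\gamma,\eta)$ has amplification at least $1/(6\gamma)$.*

Proof: Part (a) follows from Lemma 4 and Theorem 2.

For (b), let $G$ be the star in which a page $o$ links to all other pages and they link back. Let $T$ consist of $m=\lfloor1/(2\gamma)\rfloor-1$ leaves. In $\tilde G$, each page of $T$ also links to all of $T$. Then
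$$\pi(T)=\frac m{2(n-1)},\qquad\tilde\pi(T)=\frac{m(m+1)\tilde\pi_o}{n-1},\qquad\tilde\pi_o=\frac1{2+m^2/(n-1)}\ge\frac13 .$$
In both graphs every page has weight at least $1/(3n)$. Every leaf moves to $o$ with probability at least $1/(m+1)\ge2\gamma$, so $\mathcal E_P(g)\ge\gamma\sum_i\pi_i(g_i-g_o)^2\ge\gamma\,\mathrm{Var}_\pi(g)$, and likewise for $\tilde P$. Thus both graphs lie in the class, and $\tilde\pi(T)/\pi(T)\ge2(m+1)/3\ge1/(6\gamma)$. ∎

Compare PageRank on the same star, with uniform $u$ and $n\to\infty$. The centre has weight tending to $(1-\epsilon)/(2-\epsilon)$, so the $L_1$ error tends to $\epsilon/(2-\epsilon)$. A leaf that replaces its link by a loop gains a factor tending to $1/\epsilon$. Theorem 3 shows that on $\mathcal W(\gamma,\eta)$ this trade-off between accuracy and amplification can be avoided.

The bound also covers the creation of pages. Adding pages with $u_i=0$ and no backward-links keeps a graph in $\mathcal W(\gamma,\eta)$, and the amplification $\beta$ does not depend on $n$. So a group $T$ that starts from such a graph and creates any number of pages obtains total weight at most $\beta\pi(T)$.

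The change of metric from Definition 1 is necessary for this theorem.

**Proposition 1 (Appendix).** *Let $u$ be uniform. On $\mathcal W(1/128,1/2)$, the ranking $a=h=\pi$ requires a constant $\Omega(n)$ in Definition 1.*

The graphs in the proof contain pages at distance $\Omega(n)$ from most of the stationary weight. Thus the class has no dimension-free bound on mixing times either.

### 5.2 A polynomial-time version

A lottery on $\mathcal W(\gamma,\eta)$ can have exponentially many coordinates. However, the proof of Lemma 4 looks at only two pages at a time. We can therefore play the game on pairwise marginals with semidefinite constraints, in the manner of sum-of-squares relaxations [18].

**Theorem 4 (Appendix).** *Let $u$ and $\gamma,\eta,\delta\in(0,1]$ be rational, and let $k=16/(\gamma\eta)$. Some algorithm is H-stable on all graphs with constant $K=128k\ln(ek)$ and satisfies $\|a-\pi\|_1\le\delta$ on $\mathcal W(\gamma,\eta)$. Its output can be computed to within $2^{-r}$ in time polynomial in the input length, $1/\gamma$, $1/\eta$, $1/\delta$ and $r$.*

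Note that $K$ does not depend on $\delta$.

### 5.3 HITS with an eigengap

**Theorem 5 (Appendix).** *Let $S$ be a nonempty class on which the two largest eigenvalues of $M$ differ by at least $\Gamma>0$ and the HITS authority weights are $\eta$-anchored. Let $k=32/(\Gamma\eta)$. One can assign to every graph a nonnegative unit vector $v$, equal to the HITS authority vector on $S$, so that for all $G,\tilde G\in\mathcal G^n$,*
$$\|v-\tilde v\|_2^2\le k\sum_{i,j}|M_{ij}-\tilde M_{ij}|\,v_i\tilde v_j .\tag{6}$$
*Define $a$ and $h$ from $v$ as in Section 2.1. If all in-degrees and out-degrees of $G$ and $\tilde G$ are at most $d$, then*
$$H(a,\tilde a)\le4d^2k(1+2d^2k)\Big(\sum_ic_ia_i+h(FP)\Big).$$

The last factor is the cost in Definition 1. Neither $G$ nor $\tilde G$ needs to have an eigengap.

## 6 Conclusions

We showed that pairs of graphs decide whether a ranking has a spam-resistant extension, and whether it has an H-stable one. For the undamped random walk on anchored graphs, the amplification needed for exactness is governed by the spectral gap and not by the size of the graph.

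Several questions remain. We do not know whether the logarithm in Theorem 2 is necessary, or what the best exponents in Theorem 1 are. The algorithm of Theorem 4 solves a large convex program, and a method close to power iteration would be needed for use on web graphs. It would also be interesting to find an efficient version of Theorem 5.

## 7 Appendix

### Proof of Lemma 3

(a) Clearly $a(z)=\pi$. Let $\varphi(s,t)=s/p+(1-1/p)t-s^{1/p}t^{1-1/p}$. The inequality of arithmetic and geometric means gives $\varphi\ge0$ and $\varphi(s,t)+\varphi(t,s)\le(\sqrt s-\sqrt t)^2$. Since $D(z',z)=\sum_i\mathbb E_{z'}\varphi(\alpha_i,\pi_i)$, the claim follows.

(b) Write $v=v(z)$, $\tilde v=v(\tilde z)$, $b=v^p$ and $\tilde b=\tilde v^p$. Let $r_i=\min(v_i,\tilde v_i)$ and $R_i=\max(v_i,\tilde v_i)$. By Cauchy–Schwarz,
$$\Big(\sqrt{b_i}-\sqrt{\tilde b_i}\Big)^2=\Big(\frac p2\int_{r_i}^{R_i}t^{p/2-1}dt\Big)^2\le\ell\,(R_i-r_i)(R_i^{p-1}-r_i^{p-1}).$$
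Summing gives $H(b,\tilde b)\le\ell\,[D(\tilde z,z)+D(z,\tilde z)]$.

Next, $\min(s,t)\le s^{1/p}(t^{1/p})^{p-1}$. Independence and Jensen's inequality give $\mathbb E\min(\alpha_i,\tilde\alpha_i)\le v_i\tilde v_i^{p-1}$, and the same holds with the roles exchanged. Hence
$$H(b,\tilde b)\le2k\ell\sum_id_i\,r_iR_i^{p-1}.$$
We consider two cases for each $i$.

- **Case 1** ($R_i\le16k\ell\,r_i$). Since $k\ell=e^{\ell-1}\ell\le16^{\ell-1}$, we have $r_iR_i^{p-1}\le(16k\ell)^{1/\ell}r_i^p\le16b_i$.
- **Case 2** ($R_i>16k\ell\,r_i$). Then $r_i^p\le R_i^p/4$, so $r_iR_i^{p-1}\le R_i^p/(16k\ell)\le\big(\sqrt{b_i}-\sqrt{\tilde b_i}\big)^2/(4k\ell)$.

Thus $H(b,\tilde b)\le32k\ell\sum_id_ib_i+\frac12H(b,\tilde b)$, which gives $H(b,\tilde b)\le64k\ell\sum_id_ib_i$.

Finally, let $\rho=\langle\sqrt{a(z)},\sqrt{a(\tilde z)}\rangle\in[0,1]$. The number $H(b,\tilde b)/b(V)$ is the squared distance from $\sqrt{a(z)}$ to a multiple of $\sqrt{a(\tilde z)}$. It is therefore at least $1-\rho^2\ge1-\rho=\frac12H(a(z),a(\tilde z))$. ∎

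### Proof of Proposition 1

Let $n\ge24$, $L=\lfloor n/8\rfloor-1$ and $N=n-2L-2\ge3n/4$. The pages are $o,e,x_1,\dots,x_L,y_1,\dots,y_L$ and $N$ leaves, with the following links.

- The page $o$ links to $x_1$ and to the leaves.
- The leaves, $e$ and $y_1$ link to $o$.
- For $t<L$, the page $x_t$ links to $x_{t+1}$ and $y_t$, and $y_{t+1}$ links to $y_t$.
- The page $x_L$ links to $y_L$ in $G$, and to $e$ in $\tilde G$.

Put $\omega=2^{1-L}$. Before normalization, the stationary weights in $G$ are $N+1$ on $o$, 1 on each leaf, $2^{1-t}$ on each of $x_t$ and $y_t$, and 0 on $e$. Call their sum $\Sigma$, and note that $\Sigma\le2n$. In $\tilde G$, each $y_t$ loses $\omega$ and $e$ gains $\omega$. The leaves show that both distributions are $\frac12$-anchored.

Form a tree rooted at $o$ in which $x_t$ is the parent of $x_{t+1}$ and $y_t$, and $o$ is the parent of the remaining pages. In both graphs, the stationary flow between a page and its parent is at least a quarter of the weight of its subtree. A set $U\not\ni o$ is covered by the subtrees of those members whose parent is outside $U$. So the flow across its boundary is at least $\pi(U)/4$ in total, hence at least $\pi(U)/8$ in each direction. Passing to complements handles sets that contain $o$. Cheeger's inequality gives a gap of at least $1/128$.

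The pages whose unnormalized weight is unchanged carry at least $\Sigma/2$, while the total decreases by $(L-1)\omega$. Hence $\|\pi-\tilde\pi\|_1\ge(L-1)\omega/\Sigma$. The cost in Definition 1 is $\pi_{x_L}+\pi_{y_L}+\pi_e=2\omega/\Sigma$. The constant is therefore at least $(L-1)/2$. ∎

### Proof of Theorem 4

We define the algorithm on all stochastic matrices $P$. Let $\theta=\delta^2/(16(K+1))$, and choose an integer $N$ with $n/\theta\le N\le2n/\theta$. Let $\Lambda=\{0,1/N,\dots,1\}$ and $I=V\times\Lambda$. We write $is$ for $(i,s)\in I$.

**The strategies.** A point $z\in Z$ is a pair $(X,F)$ of nonnegative $I\times I$ matrices with $X$ symmetric. Put $\mu_{is}=X_{is,is}$. We require, for all values of the free indices,

- (Z1) $\sum_s\mu_{is}=1$ and $\sum_tX_{is,jt}=\mu_{is}$;
- (Z2) $\sum_{j,t}t\,X_{is,jt}=\mu_{is}$;
- (Z3) $\sum_j\sum_{t\ge\eta u_j/2}u_jX_{is,jt}\ge\frac34\mu_{is}$;
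- (Z4) $\sum_{j,t}F_{is,jt}=\sum_{j,t}F_{jt,is}=s\,\mu_{is}$.

These constraints define a rational polytope. By (Z1), $X_{is,it}=0$ for $s\ne t$. Let $\alpha_i$ take the value $s$ with probability $\mu_{is}$. Summing (Z2) over $s$ gives $\sum_j\mathbb E\alpha_j=1$, so we may use (5).

Let $\nu(z)$ be the least $\nu\ge0$ such that, for all $g\in\mathbb R^I$,
$$g^tXg\ge-\nu\|g\|_2^2\quad\text{and}\quad\tfrac12\sum_{is,jt}(F_{is,jt}-\gamma st\,X_{is,jt})(g_{is}-g_{jt})^2\ge-\nu\|g\|_2^2.\tag{7}$$
The function $\nu$ is convex, and it is computed from two smallest eigenvalues.

Call $(P,\pi)$ a *grid chain* if $\pi\in\Lambda^n$ is a stationary distribution of $P$ that is $\eta/2$-anchored and has gap at least $\gamma$. Its *pure point* is given by
$$X_{is,jt}=\mathbf 1[s=\pi_i,\ t=\pi_j],\qquad F_{is,jt}=\pi_iP_{ij}X_{is,jt}.$$
It lies in $Z$ and has $\nu=0$. The rounding step below, applied to the graph with no links, shows that grid chains exist.

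**Stability.** For $s>0$ put
$$m^P_{is}(z)=\tfrac12\sum_{j,t}\big|F_{is,jt}/s-P_{ij}X_{is,jt}\big|,$$
and define
$$L_P(z',z)=k\sum_i\sum_{s,t>0}\min(s,t)\big[m^P_{is}(z')\mu_{it}(z)-m^P_{it}(z)\mu_{is}(z')\big]+2k|I|\,\big(\nu(z')-\nu(z)\big).$$
This is skew-symmetric and convex in $z'$. The algorithm outputs $a(z)$ for an equilibrium $z$ of $P$.

Given $P$ and $\tilde P$, let $d_i=\frac12\sum_j|P_{ij}-\tilde P_{ij}|$. By (Z1), $|m^P_{is}-m^{\tilde P}_{is}|\le d_i\mu_{is}$. Hence
$$L_P(\tilde z,z)-L_{\tilde P}(\tilde z,z)\le2k\sum_id_i\,\mathbb E\min(\alpha_i,\tilde\alpha_i).$$
Lemmas 1 and 3(b) give
$$H(a,\tilde a)\le K\sum_id_ia_i.\tag{8}$$
This proves H-stability. It also shows that the output does not depend on the equilibrium chosen.

**Exactness on grid chains.** Let $(P,\pi)$ be a grid chain. At its pure point $m^P$ and $\nu$ vanish. By Lemma 3(a), that point is an equilibrium, and the output is $\pi$, provided that every $z\in Z$ satisfies
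$$\frac1k\sum_i\mathbb E(\sqrt{\alpha_i}-\sqrt{\pi_i})^2\le\sum_i\sum_{s>0}\min(s,\pi_i)\,m^P_{is}(z)+2|I|\,\nu(z).\tag{9}$$

To prove (9), put $\tau_{is}=s/(s+\pi_i)$ and $w_{is}=\pi_i\tau_{is}=s(1-\tau_{is})$. For an $I\times I$ matrix $J$, let $\mathcal E(J)=\frac12\sum J_{is,jt}(\tau_{is}-\tau_{jt})^2$. Let $F^0_{is,jt}=\pi_iP_{ij}X_{is,jt}$. In each of $F$ and $F^0$, the row sums equal the corresponding column sums. As in Lemma 4, using $1-\tau$ for $F$ and $\tau$ for $F^0$,
$$\mathcal E(F)+\mathcal E(F^0)=\sum_{is,jt}(1-\tau_{is})\,(F_{is,jt}-sP_{ij}X_{is,jt})\,(\tau_{jt}-\tau_{is}).$$
The middle factor vanishes for $s=0$, and it always sums to zero over $jt$. Since $0\le\tau\le1$ and $w_{is}\le\min(s,\pi_i)$,
$$\mathcal E(F)+\mathcal E(F^0)\le\sum_i\sum_{s>0}\min(s,\pi_i)\,m^P_{is}.\tag{10}$$

For a lower bound on $\mathcal E(F)$, apply the second inequality of (7) to $\tau$. For $\mathcal E(F^0)$, note that the form $\mathcal E_P-\gamma\mathrm{Var}_\pi$ is positive semidefinite with trace at most 1. So it equals $\sum_r\langle e_r,\cdot\rangle^2$ for vectors with $\sum_r\|e_r\|_2^2\le1$. Apply the first inequality of (7) to $g_{is}=(e_r)_i\tau_{is}$, sum over $r$, and use (Z1). The two bounds together give
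$$\mathcal E(F)+\mathcal E(F^0)\ge\gamma\,\Theta-2|I|\nu,\qquad\Theta=\tfrac12\sum_{is,jt}(st+\pi_i\pi_j)X_{is,jt}(\tau_{is}-\tau_{jt})^2.\tag{11}$$

It remains to estimate $\Theta$. Write $\hat{\mathbb E}[\varphi(\alpha_i)\chi(\alpha_j)]=\sum_{s,t}X_{is,jt}\varphi(s)\chi(t)$, and extend this bilinearly to products of two sums of single-page functions. Put
$$\sigma=\sum_i\alpha_i,\qquad W=\sum_iw_{i\alpha_i},\qquad\Delta=\sum_i\frac{(\alpha_i-\pi_i)^2}{\alpha_i+\pi_i}=\sigma+1-4W.$$
With $\tau_i=\tau_{i\alpha_i}$, expanding the squares gives
$$\Theta=\hat{\mathbb E}\Big[\sigma\sum_i\alpha_i\tau_i^2-(\sigma-W)^2+\sum_i\pi_i\tau_i^2-W^2\Big].$$
By (Z2), a factor $\sigma$ may be replaced by 1 under $\hat{\mathbb E}$. Also $\sum_i(\alpha_i+\pi_i)\tau_i^2=\sigma-W$. Hence $\Theta=\hat{\mathbb E}[W-2W^2]=\frac12\hat{\mathbb E}[\Delta W]$.

We have $w_{jt}\ge\eta u_j/4$ whenever both $t$ and $\pi_j$ are at least $\eta u_j/2$. So (Z1), (Z3) and the anchoring of $\pi$ give $\sum_{j,t}X_{is,jt}w_{jt}\ge\frac\eta8\mu_{is}$. Since $\Delta$ is a sum of nonnegative single-page functions,
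$$\Theta\ge\frac\eta{16}\,\hat{\mathbb E}\Delta\ge\frac\eta{16}\sum_i\mathbb E(\sqrt{\alpha_i}-\sqrt{\pi_i})^2.$$
With (10) and (11), this proves (9).

**Rounding.** Let $(P,\pi)$ come from a graph of $\mathcal W(\gamma,\eta)$. Round each $(1-\theta)\pi_i$ up to $\Lambda$. The total is at most $1-\theta+n/N\le1$, and we give the remainder to any page. This yields a probability vector $\hat\pi\in\Lambda^n$ with $\hat\pi\ge(1-\theta)\pi$, so $\hat\pi$ is $\eta/2$-anchored. Define $\hat P$ by
$$\hat\pi_i\hat P_{ij}=(1-\theta)^2(\pi_iP_{ij}-\pi_i\pi_j)+\hat\pi_i\hat\pi_j,$$
keeping the row of $P$ when $\hat\pi_i=0$. The right side is at least $(1-\theta)^2\pi_iP_{ij}$, and both its marginals equal $\hat\pi$. Since $(1-\theta)^2\mathrm{Var}_\pi\le\mathrm{Var}_{\hat\pi}$,
$$\mathcal E_{\hat P}\ge\mathrm{Var}_{\hat\pi}-(1-\gamma)(1-\theta)^2\mathrm{Var}_\pi\ge\gamma\,\mathrm{Var}_{\hat\pi}.$$
Thus $(\hat P,\hat\pi)$ is a grid chain, and the algorithm returns $\hat\pi$ on it.

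Both $\hat\pi_i\hat P_{ij}$ and $\hat\pi_iP_{ij}$ dominate $(1-\theta)^2\pi_iP_{ij}$. So the row distances between $\hat P$ and $P$ satisfy $\sum_i\hat\pi_id_i\le2\theta$. By (8), the output $a$ on $P$ has $H(\hat\pi,a)\le2K\theta$. Also $H(\pi,\hat\pi)\le2\theta$. Hence $H(\pi,a)\le4(K+1)\theta=\delta^2/4$, and $\|a-\pi\|_1\le\delta$.

**Computation.** Let $R(z)=\|v(z)\|_p^p/p$ and
$$\Psi(z)=\max_{z'\in Z}\,[R(z)-R(z')+L_P(z,z')].$$
The bracket is convex in $z$ and concave in $z'$. Let $z^*$ be an equilibrium. Convexity gives $R(z^*)-R(z')\le D(z',z^*)\le L_P(z',z^*)$, so $\Psi(z^*)\le0$. For any $z$, the choice $z'=z^*$ gives
$$\Psi(z)\ge R(z)-R(z^*)+D(z,z^*)\ge\frac{p-1}2\,\|v(z)-v(z^*)\|_2^2,$$
because $t^p/p$ is $(p-1)$-strongly convex on $[0,1]$. An approximate minimizer of $\Psi$ therefore approximates $v(z^*)$. Since $\|v\|_p^p\ge1/n$, it also approximates the output.

The ellipsoid method [19] minimizes a convex Lipschitz function over an explicit rational polytope, given approximate evaluations, in time polynomial in the encoding lengths and the number of bits of accuracy. Here the dimension and the Lipschitz constants are polynomial in $|I|$ and $k$. We use the method once to evaluate $\Psi$ and once more to minimize it. ∎

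### Proof of Theorem 5

First let $G,\tilde G\in S$, with principal eigenpairs $(\lambda,v)$ and $(\tilde\lambda,\tilde v)$. Let $B$ be the matrix with entries $|M_{ij}-\tilde M_{ij}|$, and let $\rho=\langle v,\tilde v\rangle$, which is positive by anchoring. Put $s_i=v_i+\tilde v_i$, $\tau_i=\tilde v_i/s_i$ and $w_i=v_i\tau_i=\tilde v_i(1-\tau_i)$. Since $s_is_j(\tau_j-\tau_i)=v_i\tilde v_j-v_j\tilde v_i$,
$$\lambda\|w\|_2^2-w^tMw=\tfrac12\sum_{i,j}M_{ij}v_iv_j(\tau_i-\tau_j)^2\le\tfrac12\sum_{i,j}M_{ij}s_is_j(\tau_i-\tau_j)^2=\sum_j\tau_jv_jr_j,$$
where $r=\lambda\tilde v-M\tilde v=(\lambda-\tilde\lambda)\tilde v+(\tilde M-M)\tilde v$.

As $\langle v,r\rangle=0$, we may subtract $\bar\tau=\sum_j\tau_jv_j\tilde v_j/\rho\in[0,1]$ from every $\tau_j$ in the last sum. This cancels the term containing $\lambda-\tilde\lambda$, and what remains is at most $v^tB\tilde v$. The same bound holds with the graphs exchanged. Adding the two bounds and using the eigengaps,
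$$2v^tB\tilde v\ge\Gamma\big(2\|w\|_2^2-\langle w,v\rangle^2-\langle w,\tilde v\rangle^2\big)\ge\Gamma(1-\rho)\|w\|_2^2.$$
The last step holds because $vv^t+\tilde v\tilde v^t$ has norm $1+\rho$. Since $w_i\ge\frac12\min(v_i,\tilde v_i)$, anchoring gives $\|w\|_2^2\ge\eta/8$. Thus $1-\rho\le\frac k2v^tB\tilde v$ on $S$.

Now apply Lemma 2 with
$$v(z)=\mathbb E\sqrt{a(Y)},\qquad D(z',z)=\langle v(z),v(z)-v(z')\rangle,\qquad\kappa(s,t)=\sqrt{st},\qquad d_{ij}=\tfrac k2B_{ij}.$$
We obtain nonzero nonnegative vectors that satisfy (6) for all pairs of graphs. Normalizing them divides the right side of (6) by $\|v\|_2\|\tilde v\|_2$, and divides the left side by at least as much. So (6) holds for the unit vectors.

Finally, suppose that all degrees are at most $d$. For $j\in FP$, let $U_j$ be the set of pages to which $j$ links in either graph. Then $B$ is entrywise at most the positive semidefinite matrix $B^+=\sum_{j\in FP}\mathbf 1_{U_j}\mathbf 1_{U_j}^t$, whose row sums are at most $4d^2$. Put $q=v^tB^+v$. By (6) and Cauchy–Schwarz,
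$$\|v-\tilde v\|_2^2\le k\big(q+2d\sqrt q\,\|v-\tilde v\|_2\big),$$
and hence $H(a,\tilde a)=\|v-\tilde v\|_2^2\le(2k+4d^2k^2)\,q$. Separating the old links of each page from the added ones, and using $\|Av\|_2\le d$,
$$q=\sum_{j\in FP}v(U_j)^2\le2\sum_{j\in FP}(Av)_j^2+2d\sum_ic_ia_i\le2d^2\Big(h(FP)+\sum_ic_ia_i\Big).$$
This proves the theorem. ∎
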